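# INTEGRATION OF EXTERNAL SUMMARIES THAT IS SAFE AT EVERY CONFIDENCE LEVEL: A RANK CRITERION AND AN EFFICIENCY FRONTIER IN THE GAUSSIAN LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

External summary statistics can sharpen the estimates of a small internal study, but can damage them when the populations differ. The usual safeguards control mean squared error, and so protect neither other losses nor confidence statements. We ask when borrowing can make the Euclidean error *stochastically* smaller than the internal-only error under every shift. Internal confidence balls of every level would then remain valid when recentered at the integrated estimate. We work in the Gaussian limit experiment, with known covariance and with corrections driven by the statistic that compares the two sources. There, such borrowing is possible if and only if the summaries inform at least three directions after the leading eigenspace of the internal covariance is projected out. In particular, a normal vector with known covariance can be stochastically dominated as an estimator of its mean exactly when at least three eigenvalues lie below the largest. This completes a classification begun by Brown and Hwang (1989). We also bound, by an explicit convex program, the share of the no-shift efficiency gain that any such rule can keep. A randomized rule attains the bound as the number of summaries grows, provided that the problem is well conditioned, its dimensions are comparable, and the leading eigenspace is spectrally separated and unaffected by the summaries.

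## 1 INTRODUCTION

A detailed internal study can often be supplemented by regression coefficients published from a much larger cohort. When the populations agree, moment constraints turn these coefficients into a gain in precision (Chatterjee et al., 2016; Han and Lawless, 2019). When they differ, the same constraints introduce bias.

Our starting point is Anonymous (n.d.), called the *source paper* below. It proposes a Cressie–Read estimator (DRO) and an empirical Bayes combination of that estimator with the internal one (EB-DRO). Its never-worse guarantee concerns squared error at an oracle weight. Its experiments use unsquared error, and it leaves uncertainty quantification under shift open. One property would address all three points: an estimator whose error is stochastically no larger than the internal-only error at every shift. We determine when such an estimator exists and how much it can gain.

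**Related work.** Shrinkage toward external or restricted estimates is studied under quadratic risk by Green and Strawderman (1991), Estes et al. (2018), Cheng et al. (2019), Han et al. (2024), and Wang and Lin (2026). Armstrong et al. (2025) study the efficiency–robustness trade-off under squared error. Improvement of coverage at one fixed level goes back to Brown (1966), Joshi (1967), and Hwang and Casella (1982).

Hwang (1985) introduced *universal domination*, meaning domination under all nondecreasing losses, and showed that it is equivalent to stochastic domination. The closest work to ours is Brown and Hwang (1989). They proved that least squares cannot be universally dominated when its normal covariance is spherical. For nonspherical covariance they gave sufficient conditions in large enough dimension, with four dimensions sufficing in a special case. We know of no earlier necessary and sufficient condition, and no earlier determination of the attainable gain.

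**Our approach.** Our impossibility results use losses that grow almost as fast as the Gaussian tail decays. That extreme errors obstruct domination is the insight of Brown and Hwang, and the underlying Gaussian calculation is familiar from risk-sensitive control (Whittle, 1981). For existence, we follow the flow of probability across each sphere. Each radius then behaves like a weighted quadratic loss, and the weights stay comparable outside the leading eigenspace. Improvement for a family of weights is the problem of Brown (1975). We use a closed-form vector field with enough regularity to control all radii at once.

Our main contributions, in the Gaussian limit experiment, are:

- A necessary and sufficient rank condition for borrowing that is safe at every level, for every covariance structure (Theorem 1).
- The resulting classification of universal admissibility for a normal mean with known covariance (Corollary 1).
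- An EB-DRO-type rule that is safe and keeps a fixed share of the gain, under a spectral assumption and with enough summaries (Theorem 2).
- An efficiency bound valid in every dimension, and asymptotically attained by randomized rules under the same assumption (Theorem 3).

## 2 METHODS

**Problem setup.** An internal sample of size $n$ gives the maximum likelihood estimator $\hat\beta_I$ of $\beta^\star\in\mathbb R^d$. The external summary $\theta^\star$ enters through a moment function $u(\mathbf X,\mathbf Z;\beta,\theta^\star)\in\mathbb R^q$, which has mean zero at $\beta^\star$ when there is no shift. Let $J$ be the Fisher information, and put $G=\mathbb E\nabla_\beta u$, $S=\operatorname{Var}u$ and $\Omega=S+GJ^{-1}G^\top$. The sources are compared by

$$D_n=\hat\Omega^{-1/2}n^{-1/2}\sum_{i=1}^n u(\mathbf X_i,\mathbf Z_i;\hat\beta_I,\theta^\star).$$

**Distributional shift.** Suppose $\sqrt n\,\Omega^{-1/2}\mathbb Eu\to h$, whatever the mechanism of the shift. Under the usual regularity conditions, $(\sqrt n(\hat\beta_I-\beta^\star),D_n)$ converges in law to $(\zeta,D)$, where

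$$D=h+\xi,\qquad \begin{pmatrix}\zeta\\ \xi\end{pmatrix}\sim\mathcal N\left(0,\begin{bmatrix}\Sigma&B\\B^\top&I_q\end{bmatrix}\right),\tag{1}$$

with $\Sigma=J^{-1}$ and $B=J^{-1}G^\top\Omega^{-1/2}$. We study (1) for any known $\Sigma\succ0$ and $B$ with $BB^\top\preceq\Sigma$. The shift $h\in\mathbb R^q$ is unknown and unrestricted.

A *rule* is a measurable map $g:\mathbb R^q\to\mathbb R^d$, possibly using independent randomization. It represents the estimator $\hat\beta_I+n^{-1/2}g(D_n)$, and its error in (1) is $\zeta+g(D)$. Table 1 lists the rules obtained from first-order expansions of the source paper's estimators.

Table 1: Limit rules.

| Estimator | $g(y)$ |
|---|---|
| Internal only | $0$ |
| DRO, any fixed Cressie–Read index | $-By$ |
| EB-DRO | $-By/(1+y^\top B^\top\Sigma^{-1}By)$ |

We call a rule **safe** if

$$\mathbb P_h\{\|\zeta+g(D)\|\le r\}\ \ge\ \mathbb P\{\|\zeta\|\le r\}\qquad\text{for all }h\in\mathbb R^q,\ r>0.\tag{2}$$

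It is **strictly safe** if the inequality is always strict. A safe rule is no worse than the internal estimator under any nondecreasing function of the error norm. Other quadratic norms are covered by a linear change of coordinates.

Let $\lambda_1$ be the largest eigenvalue of $\Sigma$, with multiplicity $m$. Let $\Pi$ be the orthogonal projection onto the complement of its eigenspace.

### 2.1 WHEN SAFE INTEGRATION IS POSSIBLE

**Theorem 1** (Rank criterion). *In model (1):*

1. *Every safe rule satisfies $g=\Pi g$ almost everywhere.*
2. *If $\operatorname{rank}(\Pi B)\le2$, every safe rule is zero almost everywhere.*
3. *If $\operatorname{rank}(\Pi B)\ge3$, there is a strictly safe rule that is nonrandomized, smooth, and vanishes at infinity.*

The proof is in Appendix B. When $B=\Sigma^{1/2}$, every estimator based on $X=\Sigma^{1/2}D$ has the form $X+g(D)$. This gives the following classification.

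**Corollary 1** (Universal admissibility). *Let $X\sim\mathcal N_d(\mu,\Sigma)$ with $\Sigma\succ0$ known. Some estimator, not almost everywhere equal to $X$, has Euclidean error stochastically no larger than $\|X-\mu\|$ at every $\mu$ if and only if at least three eigenvalues of $\Sigma$, counted with multiplicity, are smaller than the largest.*

Domination is therefore impossible for $d\le3$. For $d\ge4$ it is possible whenever the largest eigenvalue is simple, however unequal the others are.

*Remark* 1. Wald ellipsoids correspond to $\Sigma=I$, where $\Pi=0$. No nontrivial rule keeps them valid at every level. With three informative summaries, however, the obstruction comes only from levels tending to one.

**Proposition 1.** *If $\operatorname{rank}B\ge3$, then for each $r_0<\infty$ some nonrandomized rule satisfies (2) strictly for all $h$ and all $0<r\le r_0$.*

### 2.2 A SAFE EMPIRICAL BAYES RULE

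The correction constructed for Theorem 1 is small. To measure larger gains, for $B\ne0$ define

$$\operatorname{eff}(g)=\frac{\mathbb E\|\zeta\|^2-\mathbb E_0\|\zeta+g(D)\|^2}{\mathbb E\|\zeta\|^2-\mathbb E_0\|\zeta-BD\|^2}=1-\frac{\mathbb E_0\|g(D)+BD\|^2}{\|B\|_F^2}.$$

This is the share of DRO's no-shift gain that the rule retains.

**Assumption 1.** For some $\kappa\in(0,1/2]$:

- (a) $\Pi B=B$.
- (b) The eigenvalues of $\Sigma$ below $\lambda_1$ lie in $[\kappa\lambda_1,(1-\kappa)\lambda_1]$, and there are at most $q/\kappa$ of them.
- (c) $B^\top B\succeq\kappa\lambda_1I_q$.

Condition (a) can be arranged by keeping only the component of $D$ in $\ker\{(I-\Pi)B\}$. This discards at most $m$ coordinates and at most $m\lambda_1$ of the gain $\|B\|_F^2$.

**Theorem 2** (Safety with a fixed share of the gain). *There are $a_0>0$ and $q_0$, depending only on $\kappa$, such that under Assumption 1 with $q\ge q_0$ the rule*

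$$g_0(y)=-\frac{a_0q}{q+\|y\|^2}\,By$$

*is strictly safe and has $\operatorname{eff}(g_0)\ge a_0/3$.*

Like EB-DRO, this rule is a data-dependent convex combination of the DRO and internal estimators. The proof is in Appendix C.

### 2.3 THE EFFICIENCY FRONTIER

For $\lambda>\lambda_1$ and a $d\times q$ matrix $L$, put

$$N=(\lambda I-\Sigma)^{-1},\qquad U=B^\top NB,\qquad K=I+U,\qquad T=I+B^\top NL.$$

Let $\ell(x)=x-1$ for $x\le1$ and $\ell(x)=\log x$ for $x\ge1$, applied to symmetric matrices through their eigenvalues. Define

$$\Delta_\lambda(L)=\operatorname{tr}(L^\top NL)-\log\det K-\operatorname{tr}\ell(T^\top K^{-1}T),$$

$$e_*=\max\left\{1-\frac{\|L-B\|_F^2}{\|B\|_F^2}:\ \Delta_\lambda(L)\le0\text{ for all }\lambda>\lambda_1\right\}.\tag{3}$$

Appendix D shows that each $\Delta_\lambda$ is convex and that $L=0$ is feasible.

**Theorem 3** (Efficiency frontier).

1. *In model (1) with $B\neq0$, every safe rule, randomized or not, has $\operatorname{eff}(g)\le e_*$.*
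2. *For every $\kappa$ and every $\delta>0$ there is $q_1$ such that, under Assumption 1 with $q\ge q_1$, some safe randomized rule has $\operatorname{eff}(g)\ge e_*-\delta$.*

The attaining rule uses $g_0$ with probability $1/q$. Otherwise it applies a near-optimal linear correction $-LD$ if $D$ passes a compatibility test, and no correction if it fails.

**Corollary 2** (Threshold for full efficiency). *We have $e_*=1$ if and only if $\operatorname{tr}U\le2\log\det(I+U)$ for all $\lambda>\lambda_1$.*

*Suppose further that $\Sigma B=v_IB$ and $B^\top B=(v_I-v_{\rm DRO})I_q$, where $0\le v_{\rm DRO}<v_I<\lambda_1$. Put*

$$\omega=\frac{v_I-v_{\rm DRO}}{\lambda_1-v_I},$$

*and let $\omega_0\approx2.513$ be the positive root of $x=2\log(1+x)$. Then $e_*=1$ for $\omega\le\omega_0$. For $\omega>\omega_0$, we have $e_*=2a-a^2$, where $a\in(0,1)$ solves $\omega a^2=2\log(1+\omega a)$.*

### 2.4 FROM THE LIMIT EXPERIMENT TO THE SAMPLE

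**Proposition 2.** *Fix $d$, $q$ and a set $\Theta$ of external summaries. Assume that $\sqrt n(\hat\beta_I-\beta^\star)\to\zeta$ in law. Assume also that every sequence $(n_j,\theta_j^\star)$ with $n_j\to\infty$ and $\theta_j^\star\in\Theta$ has a subsequence along which either the limit (1) holds for some $h$, or $\|D_n\|\to\infty$ in probability. Let $g$ be nonrandomized, safe, continuous and vanishing at infinity, and put $\hat\beta_g=\hat\beta_I+n^{-1/2}g(D_n)$. Then*

$$\liminf_{n\to\infty}\ \inf_{\theta^\star\in\Theta}\ \inf_{r>0}\Big[\mathbb P\{\|\hat\beta_g-\beta^\star\|\le r\}-\mathbb P\{\|\hat\beta_I-\beta^\star\|\le r\}\Big]\ge0.$$

*The same holds if $g$ is replaced by an estimate that is consistent in the supremum norm.*

**Summary.** The rank of $\Pi B$ decides whether safe borrowing is possible, and the program (3) limits how much it can gain. Under Assumption 1, that limit is asymptotically exact.

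## 3 EXAMPLES

### 3.1 LOGISTIC REGRESSION WITH A REDUCED EXTERNAL MODEL

Here $G$ consists of the first $q$ rows of $J$. The range of $B$ is therefore the coordinate subspace of the shared covariates, and $q-m\le\operatorname{rank}(\Pi B)\le q$.

One or two external coefficients never permit a safe improvement. The source paper's design has $q=4$, so it permits one whenever $\lambda_1$ is simple. By Theorem 1, the EB-DRO limit rule is unsafe as soon as a leading eigenvector has a nonzero shared coordinate.

### 3.2 EQUAL GAINS IN ALL INFORMED DIRECTIONS

In Corollary 2, $\omega$ compares the variance saved in each informed direction with the gap to the largest internal variance. Table 2 evaluates the formula.

Table 2: The frontier in the isotropic case.

| $\omega$ | $\le\omega_0$ | 5 | 10 | 100 |
|---|---|---|---|---|
| Weight $a$ on DRO | 1 | 0.80 | 0.63 | 0.26 |
| $e_*$ | 1 | 0.96 | 0.86 | 0.45 |

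As $\omega\to\infty$, the frontier tends to zero, in agreement with the impossibility result for spherical covariance.

## 4 DISCUSSION

Safety at every level has a specific cost. The least precisely estimated directions must be left alone, and borrowing is limited in directions whose variance is close to the largest. When the gap is wide and the summaries are numerous, the full gain is asymptotically available under Assumption 1.

The recentered confidence balls keep their internal-only radii, so the benefit appears as higher coverage and smaller error. The constants in our constructions are not optimized. Proposition 2 treats fixed dimensions only.

**Future directions.** We do not know the best efficiency at fixed $q$, or whether a nonrandomized rule attains (3) in the limit. Other open problems are nonquadratic norms, such as those defining simultaneous intervals, and data-dependent radii that shrink when the sources agree.

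## APPENDIX A  AN EXPONENTIAL IDENTITY

Write $\phi_V$ for the $\mathcal N(0,V)$ density. For randomized rules, integrals over $y$ also average over the randomization.

**Lemma A1.** *For $\lambda>\lambda_1$, every rule and every $h$,*

$$\frac{\mathbb E_he^{\|\zeta+g(D)\|^2/(2\lambda)}}{\mathbb Ee^{\|\zeta\|^2/(2\lambda)}}=\int\phi_K\big(y-h-B^\top Ng(y)\big)\,e^{g(y)^\top Ng(y)/2}\,dy.\tag{4}$$

*For a safe rule this ratio is at most one. Moreover,*

$$N-NBK^{-1}B^\top N=(\lambda I-\Sigma+BB^\top)^{-1}\succeq I/\lambda.\tag{5}$$

*Proof.* Reweight (1) by $e^{\|\zeta\|^2/(2\lambda)}$ and normalize. The law of $\xi$ given $\zeta$ is unchanged. The new law is centered Gaussian, with $\operatorname{Var}\zeta=\lambda\Sigma N$, $\operatorname{Cov}(\zeta,\xi)=\lambda NB$ and $\operatorname{Var}\xi=K$.

For fixed $x$, reweighting further by $e^{x^\top\zeta/\lambda+\|x\|^2/(2\lambda)}$ gives total mass $e^{x^\top Nx/2}$ and moves the mean of $\xi$ to $B^\top Nx$. Evaluate the resulting density of $\xi$ at $y-h$, put $x=g(y)$, and integrate to get (4).

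Safety bounds the ratio because the loss is increasing. Equation (5) follows from the Woodbury identity and $BB^\top\preceq\Sigma$. ∎

## APPENDIX B  PROOFS OF THEOREM 1 AND PROPOSITION 1

### B.1 NECESSITY

*Part 1.* Suppose $(I-\Pi)g\ne0$ on a set of positive measure. Then there is $x$ with $b=\|(I-\Pi)x\|/4>0$ such that $\|g(y)-x\|\le b$ on a bounded set of positive measure. Take $\lambda=\lambda_1+\epsilon$ and $h=-B^\top Nx$.

On that set, $g^\top Ng\ge9b^2/\epsilon$. By (5) and $K\succeq I$,

$$\|K^{-1/2}\{y-B^\top N(g-x)\}\|^2\le2\|y\|^2+2b^2/\epsilon.$$

Also $\det K=O(\epsilon^{-q})$. Hence (4) is at least $c\,\epsilon^{q/2}e^{7b^2/(2\epsilon)}$. This tends to infinity as $\epsilon\downarrow0$, contradicting safety.

*Part 2.* We use the following result of James and Stein (1961). In dimension at most two, a normal vector with known nonsingular covariance is admissible for its mean under squared Euclidean loss.

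The vector $\Pi\zeta-\Pi B\xi$ is independent of $D$. Safety and Part 1 therefore give

$$\mathbb E_h\|X+g(D)-\Pi Bh\|^2\le\mathbb E_h\|X-\Pi Bh\|^2,\qquad X=\Pi BD.$$

Restrict $h$ to the row space of $\Pi B$, where $X$ is sufficient. If $g$ is not almost everywhere zero, strict convexity shows that $X+g(D)/2$ has strictly smaller risk than $X$. Conditioning on $X$ and projecting onto the range of $\Pi B$ contradicts admissibility. ∎

### B.2 A VECTOR FIELD FOR ALL BOUNDED WEIGHTS

The geometric mean below is suggested by the Gagliardo–Nirenberg proof of the Sobolev inequality.

**Lemma A2.** *Let $q\ge3$ and $R\ge1$. There are smooth functions $f_1,f_2,f_3$ on $\mathbb R^q$ that vanish at infinity, and a bounded $w>0$ with $\log w$ Lipschitz, such that:*

- *(a) $\sum_{i=1}^3c_i\partial_if_i\ge w/12$ for all $c\in[1,R]^3$;*
- *(b) $f_i$ and its first two derivatives are $O(\sqrt w)$;*
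- *(c) $\partial_if_i$ and its gradient are $O(w)$.*

*Proof.* For $i\le3$ let $s_i=(1+x_i^2)^{1/2}$, $\bar s=(s_1s_2s_3)^{1/3}$ and $p_i=s_i/\bar s$. With $\epsilon=(36R)^{-3}$, set

$$\psi(p)=\frac1{p^{1/4}+\epsilon p},\qquad a(x)=\frac1{\bar s^{\,2}(1+\sum_{j>3}x_j^2)},$$

$$f_i=x_i\,a\,\psi(p_i),\qquad w=a\sum_{i=1}^3\psi(p_i).$$

Some $p_i$ is at most one, so $w\ge a/2$. Also $a\psi(p_i)\le\bar s^{-7/4}s_i^{-1/4}\le1$. Differentiation gives

$$\partial_if_i=a\psi(p_i)\left[1-\frac{x_i^2}{s_i^2}\left\{\frac56+\frac12\epsilon p_i\psi(p_i)\right\}\right].\tag{6}$$

Now $\epsilon p\psi(p)^2\le\min\{\epsilon p^{1/2},(\epsilon p)^{-1}\}\le\epsilon^{1/3}$. Therefore

$$\sum_ic_i\partial_if_i\ge\frac w6-\frac32R\epsilon^{1/3}a=\frac w6-\frac a{24}\ge\frac w{12}.$$

The functions $\log s_i$, $\log a$, $\log\psi(p_i)$ and $x_i/s_i$ have bounded first and second derivatives. So $\log w$ is Lipschitz, and (6) gives (c). Likewise $f_i$ and its first two derivatives are bounded by a constant times

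$$s_ia\psi(p_i)\le\bar sa/\epsilon\le\sqrt a/\epsilon.$$

This gives (b). It also gives decay at infinity, because $a\to0$ there. ∎

### B.3 SUFFICIENCY

Choose orthonormal eigenvectors $e_1,e_2,e_3$ of $\Sigma$ in the range of $\Pi$ such that the $B^\top e_i$ are linearly independent. Choose an invertible matrix $A$ that maps $B^\top\Sigma^{-1}e_i$ to the $i$th coordinate vector of $\mathbb R^q$. On $\mathbb R^d$, a subscript $i$ denotes the component along $e_i$, and $\partial_i$ the derivative along $e_i$.

**Step 1: Moments on spheres.** Let $\mathbb E_r$ denote expectation when $v$ has the law of $\zeta$ given $\|\zeta\|=r$. Put

$$m_i(r)=\mathbb E_rv_i^2,\qquad \bar m(r)=\mathbb E_r\{\|\Pi v\|^2e^{\|\Pi v\|}\}.$$

The density of $x=\Pi v$ on $\{\|x\|<r\}$ is proportional to

$$(1-\|x\|^2/r^2)^{m/2-1}\exp\{-x^\top(\Sigma^{-1}-\lambda_1^{-1}I)x/2\}.$$

The quadratic form is positive definite on the range of $\Pi$. As $r\to\infty$, both moments therefore converge to positive finite Gaussian moments. Indeed, dominated convergence applies on $\|x\|\le r/2$, and the rest contributes $O(r^{d+2}e^{r-cr^2})$, including when $m=1$. As $r\to0$, $v/r$ becomes uniform on the sphere and $\bar m/m_i\to d-m$. By continuity,

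$$R=\sup_{r>0}\max_{i\le3}\bar m(r)/m_i(r)<\infty.$$

**Step 2: The rule and its flux.** Apply Lemma A2 with this $R$. For small $\eta>0$ define

$$g(y)=-\eta^2\sum_{i=1}^3f_i(\eta Ay)\,e_i.$$

Condition on $\xi'=\xi-B^\top\Sigma^{-1}\zeta$, which is independent of $\zeta$. Put

$$x(z)=\eta A(h+\xi'+B^\top\Sigma^{-1}z),\qquad \Gamma(z)=-\eta^2\sum_if_i(x(z))e_i,\qquad W(z)=w(x(z)).$$

Then $g(D)=\Gamma(\zeta)$ and $\partial_i\Gamma_i(z)=-\eta^3(\partial_if_i)(x(z))$. Constants below do not depend on $h$, $\xi'$, $r$, $\tau$ or small $\eta$.

For small $\eta$ we have $\|\nabla\Gamma\|\le1/2$. So $z\mapsto v=z+\tau\Gamma(z)$ is a diffeomorphism for each $\tau\in[0,1]$. Write $H(v)=\Gamma(z)$. The density of $\zeta+\tau\Gamma(\zeta)$ is $\phi_\Sigma\Lambda$, where

$$\Lambda(v)=\exp\{\tau v^\top\Sigma^{-1}H-\tau^2H^\top\Sigma^{-1}H/2\}\det(I-\tau\nabla H).$$

This density solves the continuity equation with velocity $H$. If $\varphi(r)$ is the density of $\|\zeta\|$, the divergence theorem gives

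$$\frac d{d\tau}\mathbb P\{\|\zeta+\tau\Gamma(\zeta)\|\le r\}=-\frac{\varphi(r)}r\sum_{i=1}^3\mathbb E_r(v_i\Lambda H_i).\tag{7}$$

**Step 3: A local expansion.** We have $\|z-v\|=O(\eta^2)$. By Lemma A2(b), $H$ and its first two derivatives are $O(\eta^2\sqrt{W(v)})$. Since $\Sigma^{-1}H$ lies in the range of $\Pi$,

$$|\Lambda-1|+\|\nabla\Lambda\|\le C\eta^2\sqrt{W(v)}\,e^{\|\Pi v\|/2}.$$

Together with $\nabla H=\nabla\Gamma(z)(I-\tau\nabla H)$, this gives

$$\partial_i(\Lambda H_i)(v)=\partial_i\Gamma_i(z)+O\big(\eta^4W(v)e^{\|\Pi v\|/2}\big).$$

By Lemma A2(c), the gradient of $\partial_i\Gamma_i$ is $O(\eta^4W)$. Also $\log W$ is $O(\eta)$-Lipschitz. Hence, whenever $\|\Pi v\|\le b$ and $\|v-v_*\|\le2b$,

$$\partial_i(\Lambda H_i)(v)=\partial_i\Gamma_i(v_*)+O\big(\eta^4W(v_*)e^b\big).\tag{8}$$

**Step 4: The sign of the flux.** The reflection $v_i\mapsto-v_i$ preserves the law on the sphere. So $\mathbb E_r(v_i\Lambda H_i)$ is the expectation of $v_i^2$ times the average of $\partial_i(\Lambda H_i)$ along the chord from $v$ to its reflection.

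Take $b=\|\Pi v\|$ and $v_*=r(I-\Pi)v/\|(I-\Pi)v\|$. Each point of the chord is within $b+r-\sqrt{r^2-b^2}\le2b$ of $v_*$, so (8) applies along it. Rotational invariance in the leading eigenspace makes $v_*$ independent of $\Pi v$. Since $m_i\in[\bar m/R,\bar m]$, Lemma A2(a) yields

$$\sum_i\mathbb E_r(v_i\Lambda H_i)\le\bar m(r)\,\mathbb E_rW(v_*)\left(-\frac{\eta^3}{12R}+C\eta^4\right).$$

One small $\eta$ makes this negative for all $h,\xi',r,\tau$. Integrating (7) over $\tau$ and $\xi'$ proves Part 3. ∎

*Proof of Proposition 1.* Choose any three orthonormal eigenvectors with independent $B^\top e_i$. Repeat the argument with $\Pi v$ replaced by $v$ and with $v_*=0$. The required constant is $R=\sup_{0<r\le r_0}\max_i r^2e^r/m_i(r)$, which is finite by continuity and the limit at zero. ∎

## APPENDIX C  PROOF OF THEOREM 2

**Reduction.** This paragraph also applies to Appendix D.2. Scale so that $\lambda_1=1$. By Assumption 1(a), $(I-\Pi)\zeta$ is independent of $(\Pi\zeta,\xi)$, and its squared norm is $\chi^2_m$. Our rules take values in the range of $\Pi$. Adding an independent $\chi^2_{m-1}$ variable preserves both safety and strict safety, so we may take $m=1$.

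From now on, $\zeta$ and $\Sigma$ denote their restrictions to the range of $\Pi$. Thus $\kappa I\preceq\Sigma\preceq(1-\kappa)I$ and $\|B\|\le1$. The squared error is $\chi+\|\zeta+g(D)\|^2$, with an independent $\chi\sim\chi_1^2$.

Put $v_\tau=\zeta+\tau g_0(D)$ and $F_\tau(t)=\mathbb P_h(\chi+\|v_\tau\|^2\le t)$. Let $\bar p(x)=\min(x^{1/2},x^{-1/2})e^{-x/2}$ for $x>0$, and $\bar p(x)=0$ otherwise.

**Lemma A3.** *There are $a_0\in(0,\kappa/2]$, $c>0$ and $q_0$, depending only on $\kappa$, such that for $q\ge q_0$, all $h$ and $t$, and $0\le\tau_1\le\tau_2\le1$,*

$$F_{\tau_2}(t)-F_{\tau_1}(t)\ge c\int_{\tau_1}^{\tau_2}\mathbb E_h\left\{\frac{q^2}{q+\|D\|^2}\,\bar p(t-\|v_\tau\|^2)\right\}d\tau.\tag{9}$$

*Proof.* Write $\sigma=q+\|y\|^2$ and $f(y)=y/\sigma$, so that $g_0=-a_0qBf$. Then

$$\nabla f=I/\sigma-2yy^\top/\sigma^2,\qquad \|\nabla f\|\le1/\sigma,\qquad\|\nabla^jf\|\le C\sigma^{-(j+1)/2}\quad(0\le j\le3),$$

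in multilinear operator norm. The matrix $M(y)=\Sigma+\tau\nabla g_0(y)B^\top$ is symmetric, with spectrum in $[\kappa/2,1-\kappa/2]$. It satisfies $\|\partial_jM\|\le Ca_0\sigma^{-1/2}$.

Let $p$ be the density of $\chi$. For $x>0$ define

$$P_M(x)=\int_0^x(2M)^{-1}e^{-s(2M)^{-1}}p(x-s)\,ds,$$

and let $P_M(x)=0$ otherwise. For scalar $M$, this is the density of an independent sum $\chi+M\chi_2^2$.

For fixed $b>0$ and $j\in\{0,1\}$, the integral $\int_0^x(1+s)^je^{-bs}(x-s)^{-1/2}ds$ is comparable to $\min(x^{1/2},x^{-1/2})$. Duhamel's formula bounds the derivative of $(2M)^{-1}e^{-s(2M)^{-1}}$ by $C(1+s)e^{-s/(2-\kappa)}\|\partial_jM\|$. Hence

$$c\bar pI\preceq P_M\preceq C\bar pI,\qquad\|\partial_jP_M\|\le Ca_0\sigma^{-1/2}\bar p,$$

with constants that do not depend on $a_0$. Consequently,

$$\begin{aligned}
&-\operatorname{div}_y(B^\top P_Mg_0)-\tau g_0^\top P_Mg_0\\
&\quad=a_0q\Big\{\operatorname{tr}(B^\top P_MB\nabla f)+\sum_j(B^\top\partial_jP_M\,Bf)_j-\tau a_0q\,f^\top B^\top P_MBf\Big\}\\
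&\quad\ge\frac{a_0q\,\bar p}{\sigma}(cq-C-Ca_0q)\ \ge\ c'\frac{q^2}\sigma\bar p,
\end{aligned}\tag{10}$$

once $a_0$ is fixed small enough and $q$ is large.

Take a smooth compactly supported $\varphi\ge0$, and put

$$k(x)=\int\varphi(t)p(t-x)\,dt,\qquad\Psi(x,y)=\int\varphi(t)P_{M(y)}(t-x)\,dt.$$

Diagonalizing $M$ and integrating by parts gives $\Psi-2M\partial_x\Psi=kI$. Apply Gaussian integration by parts (Stein, 1981) to $\Psi(\|v_\tau\|^2,D)g_0(D)$:

$$\mathbb E(\zeta^\top\Psi g_0)=\mathbb E\{2v_\tau^\top M(\partial_x\Psi)g_0+\operatorname{div}_y(B^\top\Psi g_0)\},$$

where the divergence holds $x$ fixed. Substituting $\zeta=v_\tau-\tau g_0$ gives

$$\frac d{d\tau}\int\varphi F_\tau\,dt=-2\mathbb E\{k(\|v_\tau\|^2)v_\tau^\top g_0\}=-2\mathbb E\{\operatorname{div}_y(B^\top\Psi g_0)+\tau g_0^\top\Psi g_0\}.$$

By (10), inequality (9) holds after integration against every such $\varphi$. Both sides of (9) are continuous in $t$, so it holds pointwise. ∎

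The integrand in (9) is positive near $\tau=0$ for each $t>0$. This proves strict safety. Finally, $1-(1-x)^2\ge x$ on $[0,1]$, so rotational invariance and Cauchy–Schwarz give

$$\operatorname{eff}(g_0)\ge a_0\,\mathbb E\frac{\|\xi\|^2}{q+\|\xi\|^2}\ge\frac{a_0q}{2q+2}\ge\frac{a_0}3.\qquad∎$$

## APPENDIX D  PROOFS OF THEOREM 3 AND COROLLARY 2

### D.1 CONVEXITY AND THE UPPER BOUND

For $V\succeq K$ define

$$\Delta_{\lambda,V}(L)=\operatorname{tr}(L^\top NL)-\operatorname{tr}(T^\top V^{-1}T)-\log\det V+q.$$

Then $\Delta_\lambda=\max_{V\succeq K}\Delta_{\lambda,V}$. To see this, put $X=K^{1/2}V^{-1}K^{1/2}\preceq I$. Work in an eigenbasis of $K^{-1/2}TT^\top K^{-1/2}$, with eigenvalues $\sigma_j$. Hadamard's inequality reduces the optimization to diagonal $X$, and $\min_{0<x\le1}(\sigma_jx-\log x-1)=\ell(\sigma_j)$.

The quadratic part of $\Delta_{\lambda,V}$ is $\operatorname{tr}(L^\top M_VL)$, where

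$$M_V=N-NBV^{-1}B^\top N\succeq I/\lambda$$

by (5). So $\Delta_\lambda$ is convex. Since $\ell\ge\log$, we also have

$$\Delta_\lambda(aB)\le a^2\operatorname{tr}U-2\log\det(I+aU)\qquad(a\ge0),\tag{11}$$

with equality if $(I+aU)^2\succeq I+U$. In particular, $L=0$ is feasible.

Let $g$ be safe, so that it is square integrable at $h=0$. Put $L=-\mathbb E_0\{g(D)D^\top\}$ and $\tilde g=g(D)+LD$. Then $\mathbb E_0(\tilde gD^\top)=0$. Averaging (4) over $h\sim\mathcal N(0,V-K)$ gives

$$1\ge\mathbb E_0\left\{\frac{\phi_V(D-B^\top Ng)}{\phi_I(D)}\,e^{g^\top Ng/2}\right\}.$$

Jensen's inequality now yields

$$0\ge\Delta_{\lambda,V}(L)+\mathbb E_0(\tilde g^\top M_V\tilde g)\ge\Delta_{\lambda,V}(L).$$

Thus $L$ is feasible in (3). Part 1 follows from $\mathbb E_0\|g+BD\|^2=\|L-B\|_F^2+\mathbb E_0\|\tilde g\|^2$. ∎

### D.2 ATTAINMENT

Replacing $L$ by $\Pi L$ leaves $T$ unchanged and increases neither $\Delta_\lambda$ nor $\|L-B\|_F$. We may therefore use the reduction of Appendix C. All matrices then extend continuously to $\lambda=1$, and Lemma A1 applies to the restricted $\zeta$ for every $\lambda\ge1$. The eigenvalues of $U$ lie in $[\kappa/\lambda,1/(\kappa\lambda)]$.

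Fix $\delta\in(0,1)$. Constants may depend on $\kappa$ and $\delta$, and $q$ is large. We use the standard Chernoff bound for Gaussian quadratic forms: in dimension $O(q)$ and with bounded operator norm, a deviation $\epsilon q$ from the mean has probability at most $2e^{-c_\epsilon q}$. Write $n_h=q+\|h\|^2$.

**Step 1: A strictly feasible matrix.** By (11), $\Delta_\lambda(\kappa B)\le-(2\log2-1)\kappa\operatorname{tr}U\le-cq/\lambda$. Let $L_*$ solve (3), and put $L_1=(1-\delta)L_*+\delta\kappa B$. By convexity, $\Delta_\lambda(L_1)\le-c\delta q/\lambda$. The objective at $L_1$ is at least $(1-\delta)e_*\ge0$, so $\|L_1\|_F^2\le4q$.

Obtain $L$ by setting to zero the singular values of $L_1$ that exceed a constant $b$. There are at most $4q/b^2$ of them. In a basis of right singular vectors $z_j$, the function $\Delta_{\lambda,V}(L_1)$ is a constant plus the sum of the terms

$$x_j^\top M_Vx_j-2z_j^\top V^{-1}B^\top Nx_j,\qquad x_j=L_1z_j.$$

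Each term is at least $-\lambda\|NB\|^2\ge-1/(\kappa^2\lambda)$. Each deletion therefore raises $\Delta_{\lambda,V}$ by at most $1/(\kappa^2\lambda)$, and raises $\|L-B\|_F^2$ by at most one. For large enough $b$, we obtain $\gamma>0$ with

$$\|L\|\le b,\qquad\Delta_\lambda(L)\le-\gamma q/\lambda\quad(\lambda\ge1),\qquad 1-\frac{\|L-B\|_F^2}{\|B\|_F^2}\ge e_*-2\delta.\tag{12}$$

Multiplying the constraint by $\lambda$ and letting $\lambda\to\infty$ gives

$$\|L\|_F^2\le2\operatorname{tr}(L^\top B)-\gamma q.\tag{13}$$

**Step 2: The rule.** Let $Q=(I-T^\top K^{-1}T)_+$, the positive part. Let $s_0\in(0,1)$ be a constant to be fixed in Step 4. Constants introduced before that choice do not depend on it. Let $\mathcal A$ be the set of $y$ satisfying

$$\|y\|^2\le2q,\qquad\|Ly\|^2\le\|L\|_F^2+\gamma q/2,$$

$$y^\top(L^\top NL+Q)y\le\operatorname{tr}(L^\top NL+Q)+\frac{\gamma q}{2\lambda}\quad\text{for all }\lambda\in[1,1/s_0].$$

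These matrices are bounded and equicontinuous in $\lambda$, uniformly in $q$. For $Q$, this follows by uniform polynomial approximation of $x_+$. A finite net therefore gives $\mathbb P_0(D\in\mathcal A)\to1$.

Use $g_0$ with probability $1/q$, and otherwise use $-LD\,\mathbf 1\{D\in\mathcal A\}$. By (12), this rule has efficiency at least $e_*-3\delta$ for large $q$. Put

$$\mathrm{gain}=F_1(t)-F_0(t),\qquad\mathrm{harm}=\mathbb P_h\{D\in\mathcal A,\ \chi+\|\zeta\|^2\le t<\chi+\|\zeta-LD\|^2\}.$$

The rule is safe if $\mathrm{gain}\ge q\cdot\mathrm{harm}$ for all $h$ and all $t>0$. We verify this next.

**Step 3: The gain for central and large $t$.** For $s\in[-1,1]$, let $\mathcal M(s)=\mathbb Ee^{s\|\zeta\|^2/2}$. Let $\mu(s)$ be the mean of $\|\zeta\|^2$ under the corresponding tilted law. Both $\mu$ and $\mu'$ are comparable to $q$, and the tilted variance is $O(q)$. Choose $C_1$ so that

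$$E_s=\big\{\,\big|\|\zeta\|^2-\mu(s)\big|\le C_1\sqrt q\,\big\}$$

has tilted probability at least $1/2$.

Put $t_0=\mu(-s_0)+2C_1\sqrt q$. For $t\ge t_0$, choose $s\in[-s_0,1]$ with $\mu(s)=t-2C_1\sqrt q$, taking $s=1$ if there is no solution. In either case, $(1-s)(t-\mu(s))\le C\sqrt q$. Changing measure gives

$$\mathbb P(E_s)\ge\mathcal M(s)e^{-s\mu(s)/2-C\sqrt q}.$$

Since $\|g_0\|\le\sqrt q$, on $E_s$ and for $\tau\le cq^{-1/2}$ we have $|\|v_\tau\|^2-\|\zeta\|^2|\le C_1\sqrt q/2$. Hence

$$\bar p(t-\|v_\tau\|^2)\ge t^{-1/2}e^{-(t-\mu(s))/2-C\sqrt q}.$$

Whenever $\|\zeta\|^2\le Cq$, Jensen's inequality gives

$$\mathbb E_h\{(q+\|D\|^2)^{-1}\mid\zeta\}\ge c/n_h.\tag{14}$$

Inserting these bounds in (9),

$$\mathrm{gain}\ge n_h^{-1}e^{-C\sqrt q}\,\mathcal E(t),\qquad\mathcal E(t)=t^{-1/2}\mathcal M(s)e^{-st/2}.\tag{15}$$

**Step 4: The harm when $|s|\le s_0$.** On the harm event, $2\zeta^\top LD<\|LD\|^2$. By (13) and the definition of $\mathcal A$,

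$$2\zeta^\top Lh+2\zeta^\top L\xi<2\operatorname{tr}(L^\top B)-\gamma q/2.$$

The first term is centered normal with variance $O(\|h\|^2)$. The second is a quadratic form with mean $2\operatorname{tr}(L^\top B)$. So $\mathrm{harm}\le Ce^{-cq^2/n_h}$. Also $\mathrm{harm}\le\mathbb P_h(\|D\|^2\le2q)\le e^{Cq-c\|h\|^2}$.

Use the first bound when $\|h\|^2$ is at most a large multiple of $q$, and the second otherwise. This gives $\mathrm{harm}\le Ce^{-c_2n_h}$.

In this range $t\le Cq$, so $\mathcal E(t)\ge e^{-C_2s_0q-C\sqrt q}$. Fix $s_0$ with $C_2s_0\le c_2/2$. Then (15) gives $\mathrm{gain}\ge q\cdot\mathrm{harm}$.

**Step 5: The harm when $s_0\le s\le1$.** For $x\ge0$,

$$\mathbb P(\chi>t-x)\le Ct^{-1/2}(1+\sqrt x)e^{-s(t-x)/2}.$$

This follows from Mills' bound when $x\le t/2$, and from $\mathbb P(\chi>z)\le\min(1,e^{-z/2})$ otherwise.

Given $D\in\mathcal A$, the vector $\zeta-LD$ is Gaussian, with mean of norm $O(\sqrt{n_h})$ and covariance at most $(1-\kappa)I$. After tilting by $e^{s\|\cdot\|^2/2}$, its expected norm is still $O(\sqrt{n_h})$. The calculation in Lemma A1, restricted to $\mathcal A$ and with $\lambda=1/s$, therefore gives

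$$\mathrm{harm}\le C\sqrt{n_h}\,\mathcal E(t)\,\mathcal I(h),\qquad\mathcal I(h)=\int_{\mathcal A}\phi_K(Ty-h)\,e^{y^\top L^\top NLy/2}\,dy.$$

Completing the square shows that, for every $h$,

$$\int\phi_K(Ty-h)e^{-y^\top Qy/2}\,dy\le\{\det K\,\det(T^\top K^{-1}T+Q)\}^{-1/2}.$$

The choice of $Q$ gives

$$\log\det(T^\top K^{-1}T+Q)-\operatorname{tr}Q=\operatorname{tr}\ell(T^\top K^{-1}T).$$

The last condition defining $\mathcal A$, together with (12), now yields

$$\mathcal I(h)\le\exp\{\Delta_\lambda(L)/2+\gamma q/(4\lambda)\}\le e^{-\gamma s_0q/4}.$$

Since $\|y\|^2\le2q$ on $\mathcal A$ and $(2\pi)^{-q/2}\operatorname{vol}(\mathcal A)\le e^q$, we also have $\mathcal I(h)\le e^{Cq-c\|h\|^2}$. As in Step 4, $\mathcal I(h)\le e^{-cn_h}$. Comparison with (15) gives $\mathrm{gain}\ge q\cdot\mathrm{harm}$.

**Step 6: The range $t<t_0$.** Here $t_0\le\operatorname{tr}\Sigma-cq$, so $F_0(t_0)\le e^{-cq}$. Markov's inequality gives $F_0(Cq)\ge1/2$.

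Marginals of log-concave functions are log-concave (Prékopa, 1973), so $r\mapsto\log F_0(r^2)$ is concave. Its slope for $r\le\sqrt{t_0}$ is therefore at least $c\sqrt q$. It follows that $F_0(t)-F_0(t-1)\ge cF_0(t)$ for $t\le t_0$. Since $\mathbb P(x-1<\chi\le x)\le C\bar p(x)$,

$$\mathbb E\,\bar p(t-\|\zeta\|^2)\ge cF_0(t).$$

By (9) and (14), the right derivative of $\log F_\tau(t)$ at $\tau=0$ is at least $cq^2/n_h$.

Next, condition on $\xi'=\xi-B^\top\Sigma^{-1}\zeta$ and write $g_0(D)=\Gamma(\zeta)$. Then $\|\nabla\Gamma\|\le1/2$, and $\|\nabla^j\Gamma\|\le Cq^{(1-j)/2}$ for $0\le j\le3$. The conditional density of $v_\tau$ is

$$\pi_\tau(v)=\frac{\phi_\Sigma(z)}{\det\{I+\tau\nabla\Gamma(z)\}},\qquad z+\tau\Gamma(z)=v.$$

For fixed $v$ with $\|v\|^2\le t_0$, the vector $z$ and its first two $\tau$-derivatives are $O(\sqrt q)$. The first two $\tau$-derivatives of $\tau\nabla\Gamma(z)$ are bounded in operator norm. Hence $|\partial_\tau^2\log\pi_\tau(v)|\le Cq$.

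Mixtures of log-convex functions are log-convex. So $\log F_\tau(t)+Cq\tau^2$ is convex in $\tau$, and

$$\log\{F_\tau(t)/F_0(t)\}\ge c\tau q^2/n_h-Cq\tau^2.$$

Take $\tau$ to be a small multiple of $q/n_h$. Since $F_\tau$ increases with $\tau$,

$$\mathrm{gain}\ge F_0(t)\{e^{cq^3/n_h^2}-1\}.$$

On the other hand, conditioning on $\zeta$ gives

$$\mathrm{harm}\le F_0(t)\min\{1,e^{Cq-c\|h\|^2}\}.$$

If $\|h\|^2$ is at most a large multiple of $q$, then $\mathrm{gain}/F_0$ is exponentially large. Otherwise $\mathrm{harm}/F_0\le e^{-cn_h}$, while $\mathrm{gain}/F_0\ge cq^3/n_h^2$. In both cases $\mathrm{gain}\ge q\cdot\mathrm{harm}$.

The rule is therefore safe. Replacing $\delta$ by $\delta/3$ proves Part 2. ∎

### D.3 PROOF OF COROLLARY 2

We have $e_*=1$ exactly when $L=B$ is feasible, and (11) is an equality at $a=1$. This proves the first claim.

In the isotropic case, (3) is invariant under simultaneous orthogonal transformations of $\mathbb R^q$ and the range of $B$. Its optimizer is unique, so it is a multiple of $B$. Moreover $U=\omega'I$, where $\omega'$ ranges over $(0,\omega)$. Thus $B$ is feasible exactly when $\omega\le\omega_0$.

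Let $\omega>\omega_0$, and let $a$ be the stated root. The function $\omega'\mapsto a^2\omega'-2\log(1+a\omega')$ is convex and vanishes at $0$ and $\omega$. By (11), $aB$ is feasible.

For $x=a\omega$ we have $x>ax=2\log(1+x)$, so $x>\omega_0$. Hence $x^2=2\omega\log(1+x)>\omega$. For $a'\in(a,1]$ and $\omega'$ near $\omega$, the bound (11) is therefore an equality, and its value is positive. No such $a'B$ is feasible. ∎

## APPENDIX E  PROOF OF PROPOSITION 2

Suppose the bracket stays below some $-\epsilon<0$ along a sequence of sample sizes, summaries and radii $r_n$. Pass to a subsequence on which $\sqrt n\,r_n\to r\in[0,\infty]$ and one of the two assumed alternatives holds.

In the first case, $\sqrt n(\hat\beta_g-\beta^\star)$ converges in law to $\zeta+g(D)$. In the second it converges to $\zeta$, because $g$ vanishes at infinity. In both cases, safety and the portmanteau theorem give

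$$\liminf\mathbb P\{\|\hat\beta_g-\beta^\star\|\le r_n\}\ge\mathbb P\{\|\zeta\|<r\}=\lim\mathbb P\{\|\hat\beta_I-\beta^\star\|\le r_n\}.$$

This is a contradiction. A uniformly consistent estimate of $g$ changes neither limit. ∎
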